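\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Gaussian Process based Semi-Passivation
for a Class of Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Beckers and Hirche states that Gaussian process compensation
and PD feedback make an unknown, input-invertible second-order system
strictly semi-passive with a prescribed probability. We give a short,
self-contained proof with the same radius and the same limits on the gains.
As in the original argument, the unknown function belongs to the Hilbert
space of a fixed bounded kernel, states and accelerations range over the
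domain of the model, and the model error is taken sufficiently small.
A second moment estimate replaces the information gain bound and shows that
suitably placed training data attain the required accuracy. Scalar gains
and a storage function made of two squares replace the matrix lemmas.
\end{abstract}

\section{Introduction}
A semi-passive system obeys the dissipation inequality of a passive system
outside a ball in its state space~\cite{pogromsky}. The notion suits
controllers built on learned models, since a residual model error can
supply energy near the origin while damping prevails farther out.
Beckers and Hirche~\cite[Theorem~1]{bh} obtain this property for a class of
unknown systems compensated by Gaussian process regression (GPR), and they
express the radius of the ball through the model error and the gains.

Their proof takes the error estimate from~\cite[Theorem~6]{srinivas}, a
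martingale concentration result that involves the maximum information gain
and is stated for bounded noise. Two lemmas based on Schur complements then
provide gains that dominate a cross term in the derivative of the storage
function. The last step chooses the model error small, and the possibility
of learning that accurately is referred to the literature. A later
semi-passivity result for port-Hamiltonian systems~\cite{bc} also relies
on~\cite{srinivas}. Error bounds without information gain appear
in~\cite[Proposition~2]{fiedler} and~\cite[Lemma~1]{lahr}. They certify a
given data set, but would leave the other steps in place. We are not aware
of a second proof of the theorem.

The contribution of this paper is a proof that rests on two identities.
The first comes from the linear equations of the regression. Together with
Markov's inequality it shows both that the model error is bounded and that
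it can be made small. The second is an energy balance without a cross term.
Both devices are classical. The regression estimate is of the kind used in
the sampling theory of Smale and Zhou~\cite{sz1,sz2}. The storage function
has the form used by Spong, Ortega and Kelly~\cite{sok} for the controller
of Slotine and Li~\cite{sl}; see also~\cite{wb}. What is added here is their
use to shorten the proof of~\cite{bh}.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} treats the
model error and then proves the theorem. An example follows.

\section{Preliminaries}\label{sec:pre}
\subsection{System class}
The plant is\footnote{\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm,
$B_r\subset\R^{2n}$ is the closed ball of radius $r$ about the origin, and
$\underline\lambda$ is the smallest eigenvalue of a symmetric matrix.}
\begin{equation}\label{eq:sys}
\dot x_1=x_2,\qquad \dot x_2=f(x,u),\qquad y_{ex}=cx_1+x_2,
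\end{equation}
where $x=(x_1,x_2)$, $x_1,x_2,u\in\R^n$, $c>0$, and $f$ is continuous and
unknown. The state ranges over a set $D_x$. After the loop is closed, an
external input $u_{ex}\in U\subset\R^n$ remains.

\subsection{Semi-passivity}
\begin{defn}[cf.~\cite{pogromsky,bh}]\label{def:sp}
The closed loop is strictly semi-passive in $D_x$ with radius $r>0$ if
$B_r\subset D_x$ and there are a differentiable function $V\geq0$ with
$V(0)=0$ and a function $h$ with $h(x)>0$ for $\|x\|\geq r$ such that
\[
\dot V\leq y_{ex}^\top u_{ex}-h(x)
\]
for all $x\in D_x$, $u_{ex}\in U$ and all $\dot x$ that satisfy the
closed-loop equations.
\end{defn}

\subsection{Gaussian Process Regression}
Let $k$ be a covariance function (kernel) on a set $Z$. Given inputs
$z_1,\dots,z_m\in Z$, scalar outputs $Y_1,\dots,Y_m$ and a noise variance
$\sigma^2\geq0$, the GPR mean~\cite{rw} is determined by
\begin{equation}\label{eq:gp}
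\mu=\sum_{i=1}^m\alpha_i k(\cdot,z_i),\qquad
\mu(z_i)+\sigma^2\alpha_i=Y_i\quad\forall i.
\end{equation}
This is the usual system $(G+\sigma^2I)\alpha=Y$ for the Gram matrix $G$,
written row by row. If $\sigma=0$, any solution may be taken. Vector-valued
functions are learned componentwise, and each component may have its own
kernel and noise variance.

We use only the defining properties of the reproducing kernel Hilbert space
(RKHS) of $k$~\cite[Chapter~4]{sc}: the functions $k(\cdot,z)$ span a dense
subspace, and each element $q$ satisfies
$q(z)=\langle q,k(\cdot,z)\rangle_k$. In particular,
\begin{equation}\label{eq:eval}
|q(z)|\leq\sqrt{k(z,z)}\,\|q\|_k,
\end{equation}
and $q$ is continuous if $k$ is.

\section{Main Result}\label{sec:main}
The controller of~\cite{bh} is
\begin{equation}\label{eq:ctrl}
u=K_dx_2+K_px_1+\mu(x,\dot x_2)-u_{ex},
\end{equation}
where $\mu$ is a GPR mean on $Z=D_x\times D_{\dot x}$. The three assumptions
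of that paper are as follows.

\begin{assum}\label{as:set}
The sets $D_x\subseteq\R^{2n}$ and $D_{\dot x}\subseteq\R^n$ are closed
neighborhoods of the origin. There are constants
\[
\bar k_d>c,\qquad
\bar k_p>\max\Big\{\frac{c\bar k_d^2}{4(\bar k_d-c)},\,c^2\Big\}
\]
such that, with $s(x)=\bar k_p\|x_1\|+\bar k_d\|x_2\|$,
\[
\|a\|<s(x)+\|u_{ex}\|\ \Longrightarrow\ a\in D_{\dot x}
\]
for all $a\in\R^n$, $x\in D_x$ and $u_{ex}\in U$.
\end{assum}

\begin{assum}\label{as:inv}
For each $(x,a)\in Z$, the equation $f(x,u)=a$ has exactly one solution
$u=f^{-1}(x,a)$.
\end{assum}

\begin{assum}\label{as:rkhs}
Each component of $\tilde f(x,a)=f^{-1}(x,a)+a$ belongs to the RKHS of its
kernel on $Z$.
\end{assum}

The kernels are fixed in advance and satisfy $k(z,z)\leq\kappa^2$ on $Z$
for some $\kappa>0$. Both conventions are implicit in~\cite{bh}, the first
in the use of~\cite{srinivas} and the second in the uniform bound on the
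predicted variance.

Write $e=\tilde f-\mu$ for the model error. By Assumption~\ref{as:inv}, for
$(x,\dot x_2)\in Z$ the equation $\dot x_2=f(x,u)$ with the
input~\eqref{eq:ctrl} is equivalent to
\begin{equation}\label{eq:cl}
\dot x_2=e(x,\dot x_2)-K_dx_2-K_px_1+u_{ex}.
\end{equation}
As in~\cite{bh}, the closed loop consists of $\dot x_1=x_2$ and this
equation, which is defined on $Z$.

The training set has inputs $z_1,\dots,z_m\in Z$ and outputs
$\tilde f(z_i)+\epsilon_i$.\footnote{These are noisy measurements of
$u+\dot x_2$. The target $u-\dot x_2$ printed in~\cite{bh} has to be read
with a plus sign to agree with the definition of $\tilde f$ there.}
The noise $\epsilon_i$ is centered Gaussian with covariance
$\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$, independent of
$z_1,\dots,z_i$ and of the earlier noise. Inputs may therefore depend on
past measurements. All probabilities refer to the training set.

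\subsection{Model error}
Fix $\delta\in(0,1)$. A number $\bar\Delta>0$ is called a \emph{maximal
model error} of the training set if, with probability at least $\delta$,
\begin{equation}\label{eq:event}
\|e(z)\|\leq\bar\Delta\quad\text{for all }z\in Z.
\end{equation}

\begin{lem}\label{lem:err}
Under Assumptions~\ref{as:inv} and~\ref{as:rkhs}, every training set has a
maximal model error. For a suitable finite list of training inputs, this
error is as small as desired.
\end{lem}

\begin{proof}
By~\eqref{eq:eval} and Markov's inequality, \eqref{eq:event} fails with
probability at most $\kappa\sum_j\E\|e_j\|_k/\bar\Delta$. It suffices to
show that these expectations are finite and can all be made small.

Fix a component $g=\tilde f_j$, and drop the index $j$ from $\mu$, $\sigma$
and $\epsilon_i$. Let $p$ be the orthogonal projection of $g$ onto the span
$S$ of the $k(\cdot,z_i)$, so that $p(z_i)=g(z_i)$. An element of $S$ that
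vanishes at all $z_i$ is orthogonal to $S$ and hence zero. Since $S$ has
finite dimension, there is $\tau>0$ with
$\sum_iq(z_i)^2\geq\tau\|q\|_k^2$ for all $q\in S$.

Take $q=\mu-p$. Then~\eqref{eq:gp} reads
$q(z_i)+\sigma^2\alpha_i=\epsilon_i$. Multiply by $q(z_i)$, sum over $i$,
and use $\sum_i\alpha_iq(z_i)=\langle p+q,q\rangle_k$. With
$\xi=\sum_i\epsilon_ik(\cdot,z_i)$, the result is
\[
\sum_iq(z_i)^2+\sigma^2\|q\|_k^2=\langle\xi-\sigma^2p,\,q\rangle_k .
\]
The Cauchy--Schwarz inequality bounds $\|q\|_k$, and thus
\begin{equation}\label{eq:err}
\|e_j\|_k\leq\|g-p\|_k+\frac{\|\xi\|_k+\sigma^2\|g\|_k}{\tau+\sigma^2}.
\end{equation}
The mixed terms of $\|\xi\|_k^2$ have mean zero, so
$\E\|\xi\|_k\leq\sigma\kappa\sqrt m$. The right side of~\eqref{eq:err} is at
most $2\|g\|_k+\|\xi\|_k/\sigma^2$ if $\sigma>0$, and at most $\|g\|_k$ if
$\sigma=0$. Hence its expectation is finite.

By density, finitely many fixed inputs make $\|g-p\|_k$ as small as desired
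for all $n$ components. Now measure each of these inputs $M$ times. This
leaves $S$ and $p$ unchanged and multiplies $m$ and $\tau$ by $M$, so the
fraction in~\eqref{eq:err} has expectation $O(M^{-1/2})$.
\end{proof}

\subsection{Passivation}
The radius in~\cite{bh} is stated in terms of the matrix
\[
\Lambda(K_d,K_p,c)=
\begin{bmatrix}K_d-cI&\frac c2K_d\\[2pt] \frac c2K_d&cK_p\end{bmatrix}.
\]
Part a) below is \cite[Theorem~1]{bh} with the quantifiers written out.
Part b) shows that the loop is compatible with the domain of the model.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:set}--\ref{as:rkhs} hold with fixed bounded kernels,
and let $\delta\in(0,1)$. There are symmetric positive definite gains
$K_d\preceq\bar k_dI$, $K_p\preceq\bar k_pI$ with $\Lambda\succ0$ and a
threshold $\Delta_0>0$ with the following properties. Finite training sets
with a maximal model error $\bar\Delta<\Delta_0$ exist, and for each of
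them, with probability at least $\delta$:
\begin{itemize}
\item[a)] The closed loop is strictly semi-passive in $D_x$ with radius
\begin{equation}\label{eq:r}
r=\sqrt{\frac{(1+c)\bar\Delta}{\underline\lambda(\Lambda(K_d,K_p,c))}}.
\end{equation}
\item[b)] The right side of~\eqref{eq:cl} lies in $D_{\dot x}$ for all
$(x,\dot x_2)\in Z$ and $u_{ex}\in U$. If the kernels are continuous,
\eqref{eq:cl} has a solution $\dot x_2\in D_{\dot x}$ for every $x\in D_x$
and $u_{ex}\in U$.
\end{itemize}
\end{thm}

\begin{proof}
Take $K_d=k_dI$ and $K_p=k_pI$. Then $\Lambda$ consists of $n$ copies of a
$2\times2$ matrix with diagonal entries $b=k_d-c$ and $ck_p$ and determinant
$ck_pb-c^2k_d^2/4$. By Assumption~\ref{as:set}, these three numbers are
positive at $(\bar k_d,\bar k_p)$. They remain so at
$(k_d,k_p)=\theta(\bar k_d,\bar k_p)$ for some $\theta\in(0,1)$, which we
fix. Thus $\lambda=\underline\lambda(\Lambda)$ satisfies
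$0<\lambda\leq\min\{b,ck_p\}$. Choose $\rho\in(0,1]$ with
$B_\rho\subseteq D_x$ and set
\[
\Delta_0=\min\Big\{\frac{\lambda\rho^2}{1+c},\ (1-\theta)\bar k_d\rho\Big\}.
\]
Lemma~\ref{lem:err} provides training sets with $\bar\Delta<\Delta_0$. We
show that the event~\eqref{eq:event} implies a) and b).

a) Let
\begin{equation}\label{eq:V}
V=\tfrac12\|y_{ex}\|^2+\tfrac12(k_p+cb)\|x_1\|^2 .
\end{equation}
By~\eqref{eq:cl}, $\dot y_{ex}=u_{ex}+e-k_px_1-bx_2$. The terms in
$x_1^\top x_2$ cancel in $\dot V$, which leaves
\begin{equation}\label{eq:bal}
\dot V=y_{ex}^\top(u_{ex}+e)-ck_p\|x_1\|^2-b\|x_2\|^2 .
\end{equation}
Since $y_{ex}^\top e\leq(1+c)\bar\Delta\|x\|=\lambda r^2\|x\|$, we obtain
\[
\dot V\leq y_{ex}^\top u_{ex}-h(x),\qquad
h(x)=\lambda\|x\|\,(\|x\|-r^2).
\]
The choice of $\Delta_0$ gives $0<r<\rho\leq1$. Hence $B_r\subset D_x$ and
$r^2<r$, so $h(x)>0$ for $\|x\|\geq r$.

b) Fix $x\in D_x$ and $u_{ex}\in U$, and let $A$ be the closed ball of
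radius $\bar\Delta$ about $u_{ex}-k_dx_2-k_px_1$. The right side
of~\eqref{eq:cl} lies in $A$. Pick $x'=(0,x_2')\in B_\rho$ with
$\|x_2'\|=\rho$, so that $s(x')=\bar k_d\rho$. Every $a\in A$ satisfies
\begin{align*}
\|a\|&<(1-\theta)s(x')+\theta s(x)+\|u_{ex}\|\\
&\leq\max\{s(x'),s(x)\}+\|u_{ex}\|.
\end{align*}
Therefore $A\subseteq D_{\dot x}$ by Assumption~\ref{as:set}. For continuous
kernels, the right side of~\eqref{eq:cl}, as a function of $\dot x_2$, maps
the closed ball $A$ continuously into itself. By Brouwer's theorem it has a
fixed point.
\end{proof}

The proof accepts any valid bound $\bar\Delta$ below the threshold,
including one computed from the predicted variance. The condition
$\bar k_p>c^2$ is not used. Brouwer's theorem serves only for the
solvability of the implicit equation~\eqref{eq:cl}, which~\cite{bh} takes
for granted.

\begin{rem}[Arbitrary training data]
If the limits on the gains are dropped, part a) holds for every training
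set. Indeed, for $\theta\geq1$,
\[
\Lambda(\theta\bar k_dI,\theta\bar k_pI,c)\succeq
\theta\,\Lambda(\bar k_dI,\bar k_pI,c)\succ0 .
\]
With the finite $\bar\Delta$ from Lemma~\ref{lem:err}, it follows that
$r\to0$ as $\theta\to\infty$, and the proof of a) needs only $\lambda>0$ and
$r<\rho$. So the radius can be shrunk at will through either the data or the
gains. Part b), in contrast, requires a small error. If $e$ is a constant
vector outside $D_{\dot x}$, then~\eqref{eq:cl} has no solution at $x=0$,
$u_{ex}=0$, whatever the gains.
\end{rem}

\begin{rem}[Role of the domains]
The proof in~\cite{bh} also asserts that the state stays in $D_x$. This is
not part of the theorem or of Definition~\ref{def:sp}, and it fails in
general: at the corner $(2,2)$ of $D_x=[-2,2]^2$, every input gives
$\dot x_1=2$. Likewise, the loop has to be understood on $Z$. For $n=1$,
$f(x,u)=u$, $D_{\dot x}=[-R,R]$ and $\bar\Delta<R$, the
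event~\eqref{eq:event} gives $\mu(0,R)\geq2R-\bar\Delta>R$. Any bounded
continuous extension of $\mu$ beyond $Z$ then creates a further solution
$\dot x_2=\mu(0,\dot x_2)>R$ at $x=0$, $u_{ex}=0$.
\end{rem}

\section*{Example}
The Duffing oscillator in~\cite{bh} is simulated with $c=0.5$, $k_d=0.9$,
$k_p=1$ and a reported error bound $\bar\Delta=0.045$, which we take as
given. Then $\lambda\approx0.22$, and~\eqref{eq:r} yields $r\approx0.55$.
The balance~\eqref{eq:bal} holds for all scalar gains, and here
$\min\{b,ck_p\}=0.4$. Consequently,
\[
\dot V\leq y_{ex}u_{ex}-0.4\|x\|^2+0.0675\|x\|,
\]
so the same closed loop is strictly semi-passive already with radius $0.17$.

\section*{Conclusion}
The semi-passivation theorem of Beckers and Hirche follows from a second
moment estimate for the GPR mean and from the energy
balance~\eqref{eq:bal}. Information gain, martingale concentration and Schur
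complements are not needed. For a fixed bounded kernel whose RKHS contains
the unknown function, the same estimate shows that finitely many suitably
placed measurements reach the accuracy that the theorem requires.

\end{document}
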